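\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,bbm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\Omni}{Omni}
\DeclareMathOperator{\Cut}{Cut}

\title{A Short Proof of Sample-Efficient Omniprediction\\ for Proper Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of learning one forecast of a binary outcome that competes with the best member of a class $\cF$ under every bounded proper loss. Gibbs and Tibshirani showed that an unrandomized forecast with error $\tilde O(\sqrt{\VC(\cF)/n})$ can be learned from $n$ samples. Existing proofs either follow a recursive merging procedure step by step, or derandomize the output of an online algorithm. We give a shorter proof, in which the forecast is located by an interval search and each step of the search fits a decision list. The analysis of the search consists of a Chernoff bound and a count of decision lists. The algorithm is deterministic and, given the base predictors, runs in polynomial time. A refinement of the same argument removes all logarithmic factors from the rate.
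\end{abstract}

\section{Introduction}

A probability forecast is usually fit under one loss and then passed to users who have losses of their own. A user who acts as if the forecast were correct is, in effect, scoring it with a proper loss. To serve all such users at once, we would like a predictor $\hat p:\cX\to[0,1]$ of an outcome $Y\in\{0,1\}$ to have a small value of
\begin{equation}\label{eq:omni}
\Omni(\hat p)=\sup_{\ell\in\mathcal L_0,\ f\in\cF}\ \E[\ell(\hat p(X),Y)]-\E[\ell(f(X),Y)].
\end{equation}
Here $\cF$ is a class of competitors and $\mathcal L_0$ is the set of losses $\ell:[0,1]\times\{0,1\}\to[0,1]$ that are proper, meaning that for every $p$ the map $u\mapsto\E_{Y'\sim\mathrm{Ber}(p)}[\ell(u,Y')]$ is minimized at $u=p$. This is an instance of omniprediction \citep{Gopalan2022}.

The first omnipredictors were obtained by boosting towards multicalibration or calibrated multiaccuracy \citep{Gopalan2022,Gopalan2023}. These targets are now known to need more data than omniprediction itself \citep{GT,Lu2026}. Methods from online learning \citep{Garg2024,Okoroafor2025} reach the rate $\tilde O(\sqrt{\VC(\cF)/n})$, which is optimal up to logarithms, but they return randomized predictors. \citet{Okoroafor2025} asked whether the randomization is needed. The main theorem of \citet[Theorem 4]{GT} says that for proper losses it is not.\footnote{Numbered references to that paper follow its arXiv version of October 2025.}

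We know of two proofs of this fact. \citet{GT} fit one base predictor for each of $m\approx\sqrt n$ decision thresholds and merge them in pairs along a binary tree. A merge scans back and forth between two lists of thresholds, with a buffer to guard against noise. Its analysis takes two inductions, one to describe the regions that the scan creates and one to follow the loss at each threshold. \citet{Noarov2026} prove a more general theorem about outcome indistinguishability. They form confidence intervals at the atoms of $X$, run an online algorithm constrained by these intervals, convert it to a randomized batch predictor, and then fix the random seed on each cell of a learned partition.

In this article we give a simpler proof. We start from the same base predictors as \citet{GT}, but combine them by a different rule. Every point $x$ holds a window of candidate thresholds, and in each round it discards a block of $s$ thresholds from one end of the window. A decision list over the $2s$ base predictors at the two ends chooses the end. There are only $e^{O(s\log s)}$ such lists, and the two ends are separated by a gap of order $s/m$. With $N$ samples, the error of a step is the logarithm of the number of lists divided by $N$ times the gap, so the factors of $s$ cancel. Each of the $O(\log m)$ rounds therefore costs $\tilde O(m/n)$, which is $\tilde O(1/\sqrt n)$. A discarded threshold is never revisited, so the errors of the rounds simply add.

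Several of the ingredients are borrowed. The reduction to ensembling, the resolution of a disagreement by an empirical mean, and the use of fresh data in each round are all from \citet{GT}. Decision lists are due to \citet{Rivest1987}, and growing one by prepending corrections is the method of \citet{Tosh2022} and \citet{GH2022}. Splitting and regrouping the level sets of a predictor is familiar from boosting \citep{Mansour2002,Gopalan2022}, and trimming one end of an interval is a standard step in noisy search \citep[e.g.,][]{Agarwal2011}. Our generalization bound is an Occam argument \citep{Blumer1987} in which a margin absorbs the variance, as in offset analyses of fast rates \citep{Liang2015}. What we add is the observation that the gap between two blocks of thresholds pays for the list that arbitrates between them.

Section \ref{sec:reduction} reduces the problem to ensembling finitely many sets. Section \ref{sec:method} gives the algorithm and proves the theorem of \citet{GT}, without their restriction to left-continuous losses. Section \ref{sec:discussion} compares the methods and explains how to remove the logarithmic factors. No result from the omniprediction literature is used in the proofs.

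\medskip
\noindent\textbf{Notation:} Training samples are i.i.d.\ copies of a test point $(X,Y)$ with an arbitrary distribution, and expectations over $(X,Y)$ hold the training data fixed. Competitors may be real valued, in which case they are clipped to $[0,1]$ before a loss is applied. We write
\[
\cH=\big\{\{x:f(x)>t\}: f\in\cF,\ t\in\mathbb R\big\}
\]
and let $\VC(\cF)\ge1$ be the VC dimension of $\cH$. \citet{GT} take $\cF$ to be closed under adding constants. In that case $\cH=\{\{f>\theta\}:f\in\cF\}$ for each fixed $\theta$, so $\VC(\cF)$ is the usual VC dimension of the induced classifiers and is at most the pseudo-dimension of $\cF$. We assume throughout that the relevant sets and suprema are measurable.

\section{Reduction of omniprediction to ensembling sets}\label{sec:reduction}

Consider a user who may pay a price $\theta$ to receive $Y$. If this user buys whenever $X\in A$, their expected gain is
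\[
G_\theta(A)=\E[(Y-\theta)\ind\{X\in A\}].
\]
The gain is additive over disjoint sets and nonincreasing in $\theta$. We write $\hat G_\theta(A)$ for the corresponding sample average and $G^*_\theta=\sup_{A\in\cH}G_\theta(A)$ for the best gain available from the competitors.

Proper losses are, in essence, mixtures of these elementary decision problems \citep{Savage1971,Schervish1989,Ehm2016}. It is therefore enough to do well at the thresholds $\theta_i=(i-1/2)/m$, for $i=1,\dots,m$. The next lemma is a version of the reduction in Section 4 of \citet{GT}. Appendix \ref{app:reduction} derives it directly from the definition of propriety.

\begin{lemma}\label{lem:reduction}
Let $\beta\ge0$ and suppose that $p:\cX\to\{0,\frac1m,\dots,1\}$ satisfies $G_{\theta_i}(\{p>\theta_i\})\ge G^*_{\theta_i}-\beta$ for all $i$. Then $\Omni(p)\le2\beta+2/m$.
\end{lemma}

Any one threshold poses an ordinary classification problem. We thus suppose that we are given \emph{base sets} $A_1,\dots,A_m$, independent of the sample used to ensemble them, such that for some $\alpha\ge0$,
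\begin{equation}\label{eq:base}
G_{\theta_i}(A_i)\ge G^*_{\theta_i}-\alpha,\qquad i=1,\dots,m.
\end{equation}
This is the hypothesis of \citet{GT} in different notation. They use the weighted 0-1 losses $\ell_\theta(p,y)=(1-\theta)y-(y-\theta)\ind\{p>\theta\}$, and their condition (4.2) on base predictors $\hat f_{\theta_i}$ is \eqref{eq:base} with $A_i=\{\hat f_{\theta_i}>\theta_i\}$ and $\alpha=O_\Prob(\sqrt{\VC(\cF)\log(m)/n})$. By the VC inequality (Appendix \ref{app:aux}), such sets can be found by maximizing each $\hat G_{\theta_i}$ over $\cH$ on a separate sample of size $n$.

The remaining difficulty is that the sets $\{p>\theta_i\}$ must be nested, while the base sets need not be.

\section{Sample-efficient omniprediction by elimination}\label{sec:method}

\subsection{Warm-up: two groups separated by a gap}

Fix a region $R\subseteq\cX$, a level $\tau\in[0,1]$, and two families $\cA_l$ and $\cA_h$ of at most $s$ sets each. Think of $\cA_l$ as the base sets of users with prices at most $\tau-\gamma$, and of $\cA_h$ as those of users with prices at least $\tau+\gamma$. We look for $S\subseteq R$ such that the first group loses little by buying everywhere on $S$, and the second group loses little by buying nowhere on $R\setminus S$.

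A \emph{move} is one of the maps
\[
S\mapsto S\cap A\quad(A\in\cA_l),\qquad\qquad S\mapsto S\cup(R\cap A)\quad(A\in\cA_h).
\]
The procedure $\Cut(R,\tau,\cA_l,\cA_h)$ starts from $S=\emptyset$ and repeatedly applies the first move that strictly increases $\hat G_\tau(S)$. When there is no such move, it returns $S$. It terminates because $\hat G_\tau$ takes finitely many values.

\begin{lemma}\label{lem:cut}
Let $\gamma,\delta\in(0,1)$ and run $\Cut(R,\tau,\cA_l,\cA_h)$ on $N$ samples that are independent of its arguments. With probability at least $1-\delta$, its output satisfies
\[
G_{\tau-\gamma}(S\setminus A)\ge-\epsilon\ \text{ for all }A\in\cA_l
\qquad\text{and}\qquad
G_{\tau+\gamma}\big((R\setminus S)\cap A\big)\le\epsilon\ \text{ for all }A\in\cA_h,
\]
where $\epsilon=\big(3s\log(3s)+\log(1/\delta)\big)/(\gamma N)$.
\end{lemma}

\begin{proof}
A move overwrites membership in $S$ on a fixed set of points and leaves all other points alone. Hence, if a sequence contains the same move twice, deleting the earlier copy does not change the result. It follows that at most $(2s+1)^{2s}$ sets can be reached from $\emptyset$. So there are at most $(3s)^{3s}$ pairs consisting of a reachable set $S$ and a move, and these pairs do not depend on the sample.

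For each pair, let $D$ be the set $S\setminus A$ that the move removes or the set $(R\setminus S)\cap A$ that it adds. The procedure can stop at $S$ only if $\hat G_\tau(D)\ge0$ in the first case, and only if $\hat G_\tau(D)\le0$ in the second. For $|\lambda|\le1$, the inequality $e^{-u}\le1-u+u^2$ on $[-1,1]$ gives
\[
\E\big[e^{-\lambda(Y-\tau)\ind\{X\in D\}}\big]\le1-\lambda G_\tau(D)+\lambda^2\Prob(X\in D)=1-\lambda G_{\tau+\lambda}(D).
\]
By independence and Markov's inequality,
\begin{equation}\label{eq:chernoff}
\Prob\big(\lambda\hat G_\tau(D)\le0\big)\le\exp\big(-N\lambda G_{\tau+\lambda}(D)\big).
\end{equation}
Take $\lambda=-\gamma$ in the first case and $\lambda=\gamma$ in the second. If the pair violates the inequality claimed in the lemma, then \eqref{eq:chernoff} shows that the procedure stops at $S$ with probability at most $e^{-N\gamma\epsilon}=\delta(3s)^{-3s}$. A union bound over the pairs finishes the proof.
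\end{proof}

\subsection{General case}

Let $m\ge2$ be a power of two. Each point $x$ holds a \emph{window} of indices $\{a(x)+1,\dots,a(x)+w\}$, which is initially $\{1,\dots,m\}$. The width $w$ is the same for all points. In a round with step $s$, we apply $\Cut$ to each group of points that share a window. The points in $S$ drop the lowest $s$ indices of the window, and the others drop the highest $s$. When one index $i$ remains, $A_i$ decides whether to predict just above or just below $\theta_i$.

For the steps we use each power of two from $m/4$ down to $1$ twice, followed by one more $1$. This gives $T=2\log_2(m)-1$ rounds:
\[
\begin{array}{c|cccccccc}
\text{width $w$ before the round}&m&3m/4&m/2&3m/8&\cdots&4&3&2\\ \hline
\text{step $s$}&m/4&m/4&m/8&m/8&\cdots&1&1&1
\end{array}
\]
We need two features of this schedule. First, $w\ge3s-1$, which separates the two ends of a window. Second, every step divides all the earlier steps, so $a(x)$ is always a multiple of the current step. Algorithm \ref{alg:main} states the method in full.

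\begin{algorithm}[ht]
\KwData{Base sets $A_1,\dots,A_m$ and $T$ disjoint folds of $N=\lfloor n/T\rfloor$ samples.}
$a(\cdot)=0$ and $w=m$\;
\For{$t=1,\dots,T$}{
  $s=$ the step of round $t$\;
  \For{$b=0,s,2s,\dots,m-w$}{
    $R_b=\{x:a(x)=b\}$ and $\tau_b=(b+w/2)/m$\;
    $I_b=\{b+1,\dots,b+s\}$ and $J_b=\{b+w-s+1,\dots,b+w\}$\;
    $S_b=\Cut\big(R_b,\tau_b,\{A_i:i\in I_b\},\{A_i:i\in J_b\}\big)$, run on fold $t$\;
  }
  $a(x)=a(x)+s$ for all $x\in\bigcup_bS_b$\;
  $w=w-s$\;
}
\Return $\hat p(x)=\big(a(x)+\ind\{x\in A_{a(x)+1}\}\big)/m$
\caption{Ensembling by elimination}\label{alg:main}
\end{algorithm}

The algorithm uses no randomness. In each call to $\Cut$, the quantity $2mN\hat G_{\tau_b}(S)$ is an integer that starts at $0$, increases with every move, and never exceeds $2mN$. Given membership queries to the base sets, the running time is therefore polynomial in $m$ and $n$. We can now state and prove the main theorem.

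\begin{theorem}\label{thm:main}
Suppose that the base sets satisfy \eqref{eq:base}, and let $n\ge T$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the unrandomized predictor returned by Algorithm \ref{alg:main} satisfies
\[
\Omni(\hat p)\le2\alpha+\frac2m+\frac{64\,T^2m\log(5m/\delta)}{n}.
\]
In particular, if $m=\Theta(\sqrt n)$ and $\alpha=O_\Prob(\sqrt{\VC(\cF)\log(m)/n})$, then
\[
\sup_{\ell\in\mathcal L_0,\ f\in\cF}\ \E[\ell(\hat p(X),Y)]-\E[\ell(f(X),Y)]\le\tilde O_\Prob\left(\sqrt{\frac{\VC(\cF)}{n}}\right).
\]
\end{theorem}

\begin{proof}
A round with step $s$ calls $\Cut$ at most $m/s$ times, so there are at most $5m$ calls in total. The arguments of each call are determined by the base sets and the earlier folds. Since $w\ge3s-1$, the thresholds indexed by $I_b$ lie below $\tau_b$, and those indexed by $J_b$ lie above it, by at least $(w-2s+1)/(2m)\ge s/(2m)$. Apply Lemma \ref{lem:cut} to each call with $\gamma=s/(2m)$ and failure probability $\delta/(5m)$, and recall that $G_\theta$ is nonincreasing in $\theta$. With probability at least $1-\delta$, every call satisfies
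\begin{equation}\label{eq:calls}
G_{\theta_i}(S_b\setminus A_i)\ge-\epsilon_s\ \text{ for }i\in I_b
\qquad\text{and}\qquad
G_{\theta_i}\big((R_b\setminus S_b)\cap A_i\big)\le\epsilon_s\ \text{ for }i\in J_b,
\end{equation}
where, using $N\ge n/(2T)$,
\[
\epsilon_s=\frac{2m}{sN}\big(3s\log(3s)+\log(5m/\delta)\big)\le\frac{16\,Tm\log(5m/\delta)}{n}.
\]

Now fix $i$. Let $L_t$ and $U_t$ be the sets of points that drop $i$ in round $t$ from the lower and the upper end of their window, respectively. These $2T$ sets are disjoint. We have $\hat p>\theta_i$ on each $L_t$ and $\hat p<\theta_i$ on each $U_t$. At a point $x$ that never drops $i$, we have $\hat p(x)>\theta_i$ exactly when $x\in A_i$. Therefore
\begin{equation}\label{eq:sum}
G_{\theta_i}(A_i)-G_{\theta_i}(\{\hat p>\theta_i\})=\sum_{t=1}^T\Big(G_{\theta_i}(U_t\cap A_i)-G_{\theta_i}(L_t\setminus A_i)\Big).
\end{equation}
Within a round, $b$ ranges over multiples of $s$, so $i$ belongs to at most one block $I_b$ and at most one block $J_{b'}$. Then $L_t=S_b$ and $U_t=R_{b'}\setminus S_{b'}$, where either set is empty if there is no such block. By \eqref{eq:calls}, each term of the sum is at most $2\epsilon_s$. Hence Lemma \ref{lem:reduction} applies with $\beta=\alpha+32\,T^2m\log(5m/\delta)/n$.
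\end{proof}

\section{Discussion}\label{sec:discussion}

We have recovered the guarantee of \citet{GT}, from the same inputs, with an ensembling rule that is easier to analyze. Their merge procedure may reassign a point many times, and its analysis has to follow these reassignments. The analysis of $\Cut$ ignores the path that the procedure takes. It uses only that the output is a decision list which no move improves. The earlier methods keep advantages of their own: merging has a better worst-case running time than the bound given above, and the method of \citet{Noarov2026} also covers multicalibration and panprediction. The restriction to binary outcomes cannot be lifted, since \citet{Rivkin2026} show that omniprediction for all proper losses is impossible with three or more classes.

\subsection{Extension to a rate without logarithmic factors}\label{sec:sharp}

With empirical maximizers as base sets and $m$ of order $\sqrt{n/\log^3n}$, Theorem \ref{thm:main} gives an error of $O_\Prob(\sqrt{(\VC(\cF)+\log^3n)/n})$. Two changes remove the remaining logarithms. We reuse each base set for as long as it stays nearly optimal, which leaves only $O(\sqrt s)$ distinct sets in a block of $s$ thresholds. The early rounds then need less data, so we give them smaller folds.

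\begin{theorem}\label{thm:sharp}
There is a universal constant $C$ such that the following holds. For any $\cF$ of finite VC dimension and any $\delta\in(0,1/2)$, a deterministic algorithm using $2n$ samples returns an unrandomized predictor $\hat p$ that, with probability at least $1-2\delta$, satisfies
\[
\Omni(\hat p)\le C\sqrt{\frac{\VC(\cF)+\log(1/\delta)}{n}}.
\]
\end{theorem}

The proof is in Appendix \ref{app:sharp}. For constant $\delta$ the bound matches, up to a constant factor, the minimax rate for the 0-1 loss alone \citep[Chapter 14]{Devroye1996}. We are not aware of an earlier bound on \eqref{eq:omni} that is free of logarithmic factors.

\appendix

\section{Proofs for Section \ref{sec:reduction}}\label{app:reduction}

\begin{proof}[Proof of Lemma \ref{lem:reduction}]
Fix $\ell\in\mathcal L_0$ and $f\in\cF$. Extend $\ell(u,\cdot)$ affinely to $[0,1]$ and put $\Delta(u)=\ell(u,0)-\ell(u,1)\in[-1,1]$. For $u\le v$, propriety says that the affine function $y\mapsto\ell(u,y)-\ell(v,y)$ is nonpositive at $y=u$ and nonnegative at $y=v$. Its slope is $\Delta(v)-\Delta(u)$. So $\Delta$ is nondecreasing, and for some $t\in[u,v]$,
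\begin{equation}\label{eq:affine}
\ell(u,y)-\ell(v,y)=(\Delta(v)-\Delta(u))(y-t).
\end{equation}

Let $[v]_i$ be the point of $[\frac{i-1}m,\frac im]$ closest to $v$, and set $c_i(v)=\Delta([v]_i)-\Delta(\frac{i-1}m)$. Each $c_i$ is nondecreasing, $c_i(0)=0$, and $\sum_ic_i(1)\le2$. Sum \eqref{eq:affine} over the pairs $(\frac{i-1}m,[v]_i)$. The left side telescopes, and the $i$th value of $t$ is within $1/(2m)$ of $\theta_i$. Thus, for all $v$ and $y$,
\[
\Big|\ell(0,y)-\ell(v,y)-\sum_{i=1}^mc_i(v)(y-\theta_i)\Big|\le\frac1m.
\]
Using this at $v=p(X)$ and at $v=f(X)$ gives
\begin{equation}\label{eq:decomp}
\E[\ell(p(X),Y)]-\E[\ell(f(X),Y)]\le\frac2m+\sum_{i=1}^m\Big(\E[c_i(f(X))(Y-\theta_i)]-\E[c_i(p(X))(Y-\theta_i)]\Big).
\end{equation}
Since $p$ takes values on the grid, $c_i(p(x))=c_i(1)\ind\{p(x)>\theta_i\}$. The second expectation in the sum is therefore $c_i(1)G_{\theta_i}(\{p>\theta_i\})$. The first is
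\[
\int_0^{c_i(1)}G_{\theta_i}\big(\{x:c_i(f(x))>z\}\big)\,dz\le c_i(1)G^*_{\theta_i}.
\]
Indeed, each set in the integral is either of the form $\{f>t\}$, which is in $\cH$, or of the form $\{f\ge t\}$, which is a decreasing limit of sets in $\cH$. The right side of \eqref{eq:decomp} is thus at most $2/m+\beta\sum_ic_i(1)\le2/m+2\beta$.
\end{proof}

\section{Proofs for Section \ref{sec:discussion}}\label{app:sharp}

This appendix is not needed for Theorem \ref{thm:main}. The first step below is the classical argument that a convex function is well approximated by a small number of its tangents \citep[see, e.g.,][]{Rote1992}.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\kappa=\VC(\cF)+\log(1/\delta)\ge1$. Since $\Omni(\hat p)\le1$ always, we may assume that $n\ge32\kappa$. Let $m$ be the largest power of two with $m^2\le n/\kappa$.

\medskip\noindent\textbf{Base sets.}
Compute $\hat G$ on the first $n$ samples, and let $\hat\mu(A)$ be the fraction of these samples with covariate in $A$. For $i=1,\dots,m$, set $A_i=A_{i-1}$ if $i>1$ and $\hat G_{\theta_i}(A_{i-1})\ge\max_{A\in\cH}\hat G_{\theta_i}(A)-1/m$. Otherwise, let $A_i$ maximize $\hat G_{\theta_i}$ over $\cH$ and call $i$ a refit. By \eqref{eq:uniform} below, with probability at least $1-\delta$ condition \eqref{eq:base} holds with $\alpha=1/m+2C_0\sqrt{\kappa/n}$.

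If $i<j$ are consecutive refits, then the optimality of $A_i$ at $\theta_i$ gives
\[
\frac1m<\hat G_{\theta_j}(A_j)-\hat G_{\theta_j}(A_i)\le\frac{j-i}m\big(\hat\mu(A_i)-\hat\mu(A_j)\big).
\]
Hence $1<\sqrt{(j-i)(\hat\mu(A_i)-\hat\mu(A_j))}$. Sum this over the pairs of consecutive refits within a block of $s$ consecutive indices. The factors $j-i$ sum to at most $s$, and the factors $\hat\mu(A_i)-\hat\mu(A_j)$ sum to at most $1$. By the Cauchy--Schwarz inequality there are at most $\sqrt s$ such pairs, so the block contains at most $\sqrt s+2\le3\sqrt s$ distinct base sets. In a round with step $s$, the union bound in the proof of Lemma \ref{lem:cut} therefore has at most $M_s=(9\sqrt s)^{9\sqrt s}$ terms.

\medskip\noindent\textbf{Ensembling.}
Run Algorithm \ref{alg:main} on the other $n$ samples, giving a round with step $s$ a fold of size $N_s=\lfloor ns^{-1/4}/16\rfloor$. There is enough data because the sum of $s^{-1/4}$ over the rounds is less than $16$. Also, $ns^{-1/4}\ge n^{7/8}\ge16$, so $N_s\ge ns^{-1/4}/32$. We will show that \eqref{eq:calls} holds with $\epsilon_s=Ks^{-1/8}/m$, where $K\ge6$ is a universal constant.

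Fix a round, condition on the base sets and the earlier folds, and let $\gamma=s/(2m)\le1/2$. Consider a call on a region of mass $\mu_b=\Prob(X\in R_b)$. As in the proof of Lemma \ref{lem:cut}, take a pair whose set $D\subseteq R_b$ has $G_{\tau-\gamma}(D)<-\epsilon_s$ (for a removal) or $G_{\tau+\gamma}(D)>\epsilon_s$ (for an addition). This forces $\mu_b>\epsilon_s$. We may therefore use \eqref{eq:chernoff} with $|\lambda|=\gamma+\epsilon_s/(2\mu_b)\le1$, choosing the sign as before. The additional shift of the threshold changes the gain of $D$ by at most $\epsilon_s/2$. So the probability that the pair passes its stopping test is at most
\[
\exp\Big(-\frac{N_s\gamma\epsilon_s}2-\frac{N_s\epsilon_s^2}{4\mu_b}\Big)
\le\frac{4\mu_b}{N_s\epsilon_s^2}\exp\Big(-\frac{N_s\gamma\epsilon_s}2\Big)
\le4\mu_b\sqrt s\,\exp\Big(-\frac{K\kappa s^{5/8}}{128}\Big),
\]
where we used $e^{-u}\le1/u$ and then $n\ge\kappa m^2$. The masses $\mu_b$ sum to one, so \eqref{eq:calls} fails somewhere in this round with probability at most $4\sqrt s\,M_s\exp(-K\kappa s^{5/8}/128)$. Since $\log M_s=O(s^{5/8})$, this is at most $\delta s^{-1/4}/16$ for a sufficiently large universal $K$. Summing over the rounds, \eqref{eq:calls} holds for all calls with probability at least $1-\delta$.

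The values $\epsilon_s$ sum to $O(1/m)$ over the rounds. By \eqref{eq:sum} and Lemma \ref{lem:reduction}, we conclude that $\Omni(\hat p)\le2\alpha+O(1/m)=O(\sqrt{\kappa/n})$.
\end{proof}

\section{Auxiliary results}\label{app:aux}

The following classical inequality is used only to fit the base sets.

\begin{theorem}[VC inequality; e.g., Section 3 of \citet{Boucheron2005}]\label{thm:vc}
There is a universal constant $C_1$ such that the following holds. Let $\mathcal C$ be a class of sets with VC dimension at most $d$, where $d\ge1$, and let $\hat P_n$ be the empirical distribution of $n$ i.i.d.\ draws from $P$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{B\in\mathcal C}|\hat P_n(B)-P(B)|\le C_1\sqrt{\frac{d+\log(1/\delta)}n}.
\]
\end{theorem}

We have $G_\theta(A)=(1-\theta)\Prob(X\in A,Y=1)-\theta\,\Prob(X\in A,Y=0)$. Applying Theorem \ref{thm:vc} to the classes $\{A\times\{y\}:A\in\cH\}$ for $y=0$ and $y=1$ gives a universal constant $C_0$ such that, with probability at least $1-\delta$,
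\begin{equation}\label{eq:uniform}
\sup_{\theta\in[0,1],\ A\in\cH}|\hat G_\theta(A)-G_\theta(A)|\le C_0\sqrt{\frac{\VC(\cF)+\log(1/\delta)}n}.
\end{equation}
On this event, maximizers of $\hat G_{\theta_1},\dots,\hat G_{\theta_m}$ over $\cH$ satisfy \eqref{eq:base} with $\alpha$ equal to twice the right side.

\end{document}
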